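# A Noiseless Coding Theorem for Two-Dimensional Switch Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smoothness $D$ of a crossbar schedule is the rate-weighted sum of the logarithms of its root-mean-square inter-token times. Lee proved that $D$ is at least the entropy $H$ of the capacity matrix, and asked whether the entropy can be reached. Random scheduling can exceed it by almost half a bit per input. We prove the following for fully loaded $N\times N$ switches with rational rates, which must be delivered exactly and without speedup.**

**1. If every flow has a rate $c$ with $c(1-c)\le\delta$, then some periodic schedule has $D\le H+O(N\delta)$, with an absolute constant. The entropy bound is thus achieved per input as the rates become small, uniformly in the switch size and the traffic pattern.**

**2. The order $N\delta$ is optimal under this hypothesis for $N\ge3$. It remains optimal for rates at most $\delta$ if several flows may join the same pair of ports.**

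**3. The entropy bounds of the individual ports cannot always be approached simultaneously, even for matrices with arbitrarily small entries.**

**The main tool is a rotation of the phases of all flows, driven by the dual solution of a transportation problem. It meets every port constraint exactly and leaves the phases independent and uniform. The result is an existence theorem, and the frame may be very long.**

## I. Introduction

A crossbar switch serves one permutation in each time slot. Any rational doubly stochastic capacity matrix $C=[c_{ij}]$ can be delivered by repeating a suitable frame of permutations. This is the principle of path switching [2] and of the Birkhoff-von Neumann switch [3]. Ideally, the tokens of the pair $(i,j)$ would also be spaced exactly $1/c_{ij}$ slots apart.

Lee [1] measured the departure from this ideal by a smoothness $D$ that behaves like an average code length. He proved Kraft inequalities for it, together with the entropy bound $D\ge H$, and left open whether a schedule can reach the entropy. His random scheduling argument, applied to a crossbar, gives a redundancy $D-H$ below $N/2$. However, the redundancy of random scheduling per input tends to $1/2$ as the rates decrease. In this paper we supply the direct part of the coding theorem, together with a matching converse.

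***Earlier work on a single server.*** Kempe, Schulman and Tamuz [8] give each flow an evenly spaced train of tokens with an independent random phase, and then match tokens to slots. Frisch, Hann-Caruthers and Vahidi Ferdowsi [9] proved that the ratio of the longest to the shortest gap of every flow can be made to tend to one with vanishing largest rate. Fetik [10] recently obtained nearly sharp bounds for the longest gap when the frequencies are allowed to vary. On a single server, colliding tokens can simply be served one after another. In a fully loaded crossbar, moving one token forces changes along a whole alternating cycle, and no idle slot is available to absorb them.

***Earlier work on switches.*** The low-jitter decomposition of Keslassy et al. [4] gives up part of the throughput. Giles and Hajek [5] serve periodic flows once in every period, at full load for nested periods and at load $1/4$ in general. The recursive halving of Szymanski [6] works at full load, and bounds each gap by a multiple of its ideal value. Polyamorous scheduling [7] concerns the largest weighted gap. Guarantees up to a constant factor give only $D-H=O(N)$. To our knowledge, no earlier result gives $D-H=o(N)$ for arbitrary small rates at full load.

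***The method.*** Each flow carries a phase, which is the fraction of its period that remains before its next token is due. A linear program selects the flows to be served in a block of slots. Its dual solution then determines how far each phase advances. We show that this update preserves the uniform distribution exactly. We also show that its total squared error is bounded by twice the number of ports, regardless of the number of flows. The same linear program places the tokens within a block. Flows that have waited too long are rescued by a correction that involves only a bounded amount of information per port.

Conditioning a linear program with random costs on its optimal basis is an idea of Karp [11] and of Dyer, Frieze and McDiarmid [12]. We also use random phases as in [8], recursive halving as in [6], Olson's zero-sum theorem [13] in the manner of Alon, Friedland and Kalai [14], and Talagrand's transportation inequality [15].

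Section II states the results. Section III develops the rotation of phases, and section IV applies it to a class of flows with comparable rates. Section V combines the classes to prove the coding theorem, and extends it to Clos networks. The converses are proved in section VI, and section VII concludes the paper.

## II. Redundancy of Two-dimensional Scheduling

We write $\log$ for the logarithm to base 2. The notation $f\lesssim g$ means that $f$ is at most an absolute constant times $g$.

### A. The Coding Theorem and Its Converse

***Definition** 1:* A *capacity allocation* of an $N\times N$ crossbar is a finite set of flows. Each flow $e$ joins an input to an output and has a rational rate $c_e>0$. The rates at each of the $2N$ ports sum to 1.

Several flows may join the same pair of ports. A rational doubly stochastic matrix is the special case with one flow for each nonzero entry.

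***Definition** 2:* A *schedule* is a cyclically repeated frame of $F$ perfect matchings of flows, in which each flow $e$ receives exactly $c_eF$ tokens. The frame size $F$ may be any integer for which this is possible. If $X_1,\dots,X_{c_eF}$ are the cyclic inter-token times, or *gaps*, of $e$, put

$$d_e=\log\sqrt{\frac{1}{c_eF}\sum_k X_k^2},\qquad \rho_e=\frac1{c_eF}\sum_k(c_eX_k-1)^2 .$$

The *smoothness* and *entropy*, as in [1], and the *total jitter* are

$$D=\sum_e c_ed_e,\qquad H=\sum_e c_e\log\frac1{c_e},\qquad J=\sum_e c_e\rho_e .$$

The mean gap of $e$ is $1/c_e$. Hence

$$D-H=\sum_e\frac{c_e}{2}\log(1+\rho_e),\qquad 0\le D-H\le J. \tag{1}$$

We call the term of $e$ in (1) the *redundancy of $e$*. The redundancy of a port is the sum of the redundancies of its flows, which equals the smoothness of that port minus its entropy. Note also that $J/N$ is the mean squared relative error of a gap, taken over all tokens of the switch.

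***Theorem** 1: (Two-dimensional noiseless coding theorem)* There is an absolute constant $A$ such that every capacity allocation has a schedule with

$$0\le D-H\le J\le AW,\qquad\text{where}\quad W=\sum_{\text{ports }v}\ \max_{e\ni v}\,c_e(1-c_e). \tag{2}$$

In particular, if $c_e(1-c_e)\le\delta$ for every flow, then $D\le H+2AN\delta$.

***Theorem** 2: (Converse)* Let $N\ge3$, and let $\delta\in(0,1/2]$ be rational. Each of the following families contains an $N\times N$ instance for which every schedule has $D-H\ge N\delta/690$:

1) doubly stochastic matrices with $c_{ij}(1-c_{ij})\le\delta$ for all $i,j$;
2) capacity allocations with $c_e\le\delta$ for all $e$.

The summation over ports in theorem 1 is essential.

***Theorem** 3:* For every $\delta>0$ there is a rational doubly stochastic matrix, of size depending on $\delta$ and with all entries at most $\delta$, such that every schedule has a port of redundancy at least $1/230$.

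### B. Three Classical Results

Let $M$ be the port-edge incidence matrix of a bipartite multigraph. We call $Mz$ the *port loads* of a vector $z$ indexed by the edges. The matrix $M$ is totally unimodular [16], which gives the following.

***Rounding theorem*** *If $z\ge0$ has integer port loads, then there is a random integer vector with mean $z$ and the same port loads, each coordinate of which is $\lfloor z_e\rfloor$ or $\lceil z_e\rceil$.*

In particular, a nonnegative integer vector $R$ with even port loads is the sum of two integer vectors that have equal port loads and coordinates at least $\lfloor R_e/2\rfloor$.

***Zero-sum theorem*** [13] *If $k$ is a prime power, every sequence of more than $n(k-1)$ elements of $(\mathbb Z/k\mathbb Z)^n$ has a nonempty subsequence with sum zero.*

***Transportation inequality*** [15] *A probability measure $P$ on $\mathbb R^d$ can be coupled to the standard Gaussian measure $\gamma$ with mean squared Euclidean distance at most $2\,\mathrm{KL}(P\|\gamma)$, where the divergence is in nats.*

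The Gaussian distribution function is $(2\pi)^{-1/2}$-Lipschitz. The inequality therefore holds for the uniform measure on $[0,1]^d$ with constant $1/\pi$.

Suppose that $x$ is uniform on $[0,1]^d$ and that $Z$ takes finitely many values. Apply the inequality to each conditional law of $x$ given $Z$. This produces a vector $\tilde x$ that is uniform and *independent of $Z$*, with

$$E\|\tilde x-x\|^2\le I(x;Z)\le \mathrm{Ent}(Z). \tag{3}$$

Here $\mathrm{Ent}$ is the Shannon entropy in nats.

## III. Rotation of Phases by Linear Programming

In this section, $S$ is the edge set of a bipartite multigraph on at most $n$ ports. Its incidence matrix is $M$, and $V$ is the row space of $M$. Fix a *target* $q\in(0,1)^S$, and let the *phase vector* $x$ be uniform on $[0,1]^S$. For an *offset* $a\in\mathbb R^S$, consider the program

$$\text{minimize }\langle x-a,y\rangle\quad\text{over}\quad P(q)=\{y\in[0,1]^S: My=Mq\}. \tag{4}$$

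### A. The Optimal Basis

A *basis* is a pair $(T,\sigma)$, where $T\subseteq S$ is a maximal forest and $\sigma\in\{0,1\}^{S\setminus T}$. Thus $|T|<n$. A basis determines a unique vector $y$ with $My=Mq$ and $y=\sigma$ outside $T$. It is *feasible* if $y\in P(q)$.

A basis also determines a *threshold vector* $\theta$, the unique element of $a+V$ that agrees with $x$ on $T$. The vector $\theta$ depends on $x$ only through $x_T$, and $x-\theta$ is the vector of reduced costs. A feasible basis therefore gives the unique optimum of (4) whenever

$$x_e<\theta_e\ \text{ if }\sigma_e=1,\qquad x_e>\theta_e\ \text{ if }\sigma_e=0\qquad(e\notin T). \tag{5}$$

Several bases may represent the same vertex, so we fix a tie-breaking rule. Choose a generic $q'\in(0,1)^S$ such that no basis for $q'$ has a coordinate in $T$ equal to 0 or 1. Take $q'$ so close to $q$ that every basis feasible for $q'$ is feasible for $q$. Only the bases feasible for $q'$ will be used.

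The program for $q'$ is nondegenerate. For almost every $x$, no basis has a zero reduced cost outside $T$. Hence exactly one of the permitted bases satisfies (5). We call it the *selected* basis, and write $y$ for its solution with the original target $q$.

Let $\tau_e=\min\{1,\max\{0,\theta_e\}\}$. The *rotation* of $x$ is the vector

$$x'_e=\begin{cases}x_e-\tau_e+\sigma_e, & e\notin T,\\ 1-x_e, & e\in T.\end{cases} \tag{6}$$

Outside $T$, the phase moves down by $\tau_e$ modulo 1. It passes through zero exactly when $y_e=1$.

### B. Invariance and Accuracy of the Rotation

***Lemma** 1:* For every target $q$ there is an offset $a$ with the following properties.

1) $E[y]=q$.
2) Given $(T,\sigma,x_T)$, the phases $x_e$ with $e\notin T$ are independent. Each is uniform on $[0,\tau_e]$ if $\sigma_e=1$, and on $[\tau_e,1]$ if $\sigma_e=0$.
3) The rotation $x'$ is uniform on $[0,1]^S$.
4) $E\|\tau-q\|^2\le2n$.

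*Proof:* 1. Consider the convex function

$$G(a)=E\max_{y\in P(q)}\langle a-x,\,y-q\rangle .$$

It is constant along $V=(\ker M)^\perp$. The set $P(q)-q$ contains a neighborhood of 0 in $\ker M$, so $G(a)\to\infty$ as $a\to\infty$ modulo $V$. Thus $G$ attains its minimum. The maximizer $y$ is almost surely unique, so $G$ is differentiable with gradient $E[y]-q$. Choose $a$ to minimize $G$.

2. Once $T$, $\sigma$ and $x_T$ are fixed, the selection event (5) is a product of intervals in the remaining coordinates.

3. The vector $\mathbf 1-x'$ agrees with $x$ on $T$. Outside $T$, its coordinate is $\tau_e-x_e$ if $\sigma_e=1$, and $1+\tau_e-x_e$ if $\sigma_e=0$. These are the reflections of the intervals in part 2. Hence $\mathbf 1-x'$ has the same law as $x$, and $x'$ is uniform.

4. We have $\theta-a\in V$ and $y-q\in\ker M$, so $\langle\theta-a,y-q\rangle=0$. With part 1, this gives $E\langle\theta-q,y-q\rangle=0$. Moreover, $(\tau_e-q_e)^2\le(\theta_e-q_e)(\tau_e-q_e)$, and $y_e=\tau_e$ whenever $\theta_e\ne\tau_e$. Therefore

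$$E\|\tau-q\|^2\le E\langle\theta-q,\tau-y\rangle=\sum_e E[(\tau_e-q_e)(\tau_e-y_e)]. \tag{7}$$

Fix all phases other than $x_e$. Suppose that a basis with $e\notin T$ and $\sigma_e=1$ is selected for some $x_e\in(0,1)$. Its thresholds do not involve $x_e$, so it is selected precisely for $x_e<\theta_e$. There is at most one such basis, since two would both be selected for small $x_e$. The symmetric statement holds for $\sigma_e=0$.

It follows that there are numbers $0\le\alpha\le\beta\le1$ such that, almost everywhere,

- $(\tau_e,y_e)=(\alpha,1)$ and $e\notin T$ for $x_e<\alpha$;
- $e\in T$ for $\alpha<x_e<\beta$;
- $(\tau_e,y_e)=(\beta,0)$ and $e\notin T$ for $x_e>\beta$.

The function $g(t)=t(1-t)(t-q_e)$ satisfies $|g'|\le1$ on $[0,1]$. Integration over the three intervals gives

$$\int_0^1(\tau_e-q_e)(\tau_e-y_e)\,dx_e\le -g(\alpha)+(\beta-\alpha)+g(\beta)\le2(\beta-\alpha).$$

Thus the term of $e$ in (7) is at most $2\Pr(e\in T)$. The sum is at most $2E|T|\le2n$. □

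From now on, every target is used with a fixed offset given by lemma 1.

### C. Bisection of a Block

Slot $t$ is identified with the interval $[t,t+1)$. A *dyadic interval* is an interval $[bh,(b+1)h)$, where $b$ is an integer and $h\ge1$ is a power of 2.

Consider a dyadic interval of length $\ell$, called a *block*, which holds a set of tokens on at most $n$ ports, with at most $\ell$ tokens per port. Suppose that the tokens have independent *nominal times*, uniform in the block. Each token has a current position, which is initially its nominal time.

---

The bisection algorithm, for an interval $I$ of length $h\ge2$:

- Step 1 Rescale $I$ to $[0,1]$. Solve (4) for the tokens held by $I$, using their positions as phases and the target $q=\frac12\mathbf 1$.
- Step 2 Pass the tokens with $y_e=1$ to the left half, and those with $y_e=0$ to the right half. *Release* the tokens with $y_e=\frac12$ in $I$.
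- Step 3 For $e\notin T$, obtain the new position by mapping $[0,\tau_e]$ or $[\tau_e,1]$ affinely and increasingly onto the assigned half. Give each unreleased token of $T$ a fresh uniform position in its half.
- Step 4 Repeat in each half, stopping at single slots.

---

By total unimodularity, $2y$ is an integer vector, so step 2 covers all tokens. Since $M(2y-\mathbf 1)=0$, the two halves receive equal port loads. The released tokens will be scheduled in section V.

***Lemma** 2:* Serve each unreleased token in the slot that it reaches. Serve each released token in an arbitrary slot of the interval in which it was released. If $\Delta_e$ is the distance between the service time and the nominal time of token $e$, then

$$E\sum_e\Delta_e^2\lesssim n\ell^2 .$$

*Proof:* By induction and lemma 1(2), the positions in each interval are independent and uniform, given the set of tokens that it holds.

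In an interval of length $h$, a token outside $T$ moves by at most $h|\tau_e-\frac12|$. A token of $T$ moves by at most $h$. For a released token, this bound covers the move to its service time. By lemma 1(4), the expected sum of squared moves is at most $3nh^2$. Over all $\ell/h$ intervals of this length, it is at most $3n\ell h$.

Finally, at most $n\ell$ tokens move by less than 1 to the beginning of their slots. Minkowski's inequality gives

$$\Big(E\sum_e\Delta_e^2\Big)^{1/2}\le\sqrt{n\ell}+\sum_{h=2,4,\dots,\ell}\sqrt{3n\ell h}\lesssim\ell\sqrt n. \qquad\square$$

## IV. Scheduling of a Rate Class

For $\ell=1,2,4,\dots$, the *class* $\ell$ consists of the flows with

$$\tfrac14<\mu_e\le\tfrac12,\qquad\text{where }\mu_e=\ell c_e .$$

Every flow of rate at most $1/2$ belongs to exactly one class. In this section we fix a nonempty class and let $n$ be the number of ports that it meets. We generate its tokens in consecutive blocks of length $\ell$.

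### A. Integer Port Loads

The port loads $M\mu$ need not be integers. They can be made so by reducing a few coordinates.

***Lemma** 3:* There is a vector $0\le\nu\le\mu$ with integer port loads such that $\nu_e=\mu_e$ for all but at most $7n$ flows.

*Proof:* Let $k\ge2$ be a power of 2 that is at least the number of flows. Take $\lfloor k\mu_e\rfloor$ copies of the column of each flow $e$. By the zero-sum theorem, we can remove subfamilies whose sums vanish modulo $k$ until at most $n(k-1)$ columns remain.

Let $kz_e$ be the number of removed copies of column $e$. Then $0\le z\le\mu$, the vector $Mz$ is integral, and $\sum_e(\mu_e-z_e)\le n+1$.

Let $\nu$ be a vertex of the polytope $\{\nu:0\le\nu\le\mu,\ M\nu=Mz\}$. At most $n-1$ of its coordinates lie strictly between their bounds. The port loads determine the sum of the coordinates, so $\sum_e(\mu_e-\nu_e)\le n+1$. Hence at most $4(n+1)$ coordinates vanish. The total is at most $5n+3\le7n$. □

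We call a flow *intact* if $\nu_e=\mu_e$, and *protected* if $\nu_e>\frac18$. Every intact flow is protected. Let $S$ be the support of $\nu$. If $S$ is empty, the class generates no tokens.

### B. The Phase Algorithm

Repeated rotation alone might starve a flow for a long time, which would be costly in the second moment. We therefore group the blocks into *rounds* of nine, and offer extra service to starved flows at the start of each round.

The set of starved flows may carry much information about the phases. However, the next linear program needs to know only the port loads of this set, whose entropy is $O(n)$. By (3), that information can be erased from the phases by a small displacement.

Start with a uniform phase vector $x\in[0,1]^S$ and with $U_0=\emptyset$.

---

The phase algorithm, round $k=1,2,\dots$:

- Step 1 Put $U=U_{k-1}$ and $Z=M\mathbf 1_U$. Using (3), replace $x$ by a uniform vector independent of $Z$.
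- Step 2 In the first block, solve (4) with target $q=\nu-\frac18E[\mathbf 1_U\mid Z]$. Put $w=y+\frac18\mathbf 1_U$, and replace $x$ by its rotation.
- Step 3 In each of the other eight blocks, solve (4) with target $q=\nu$. Put $w=y$, and replace $x$ by its rotation.
- Step 4 In each block $[b\ell,(b+1)\ell)$, give every flow with $e\notin T$ and $\sigma_e=1$ a *regular token*. Its nominal time is $\ell(b+x_e/\tau_e)$, where $x_e$ is its phase before the rotation.
- Step 5 In each block, subtract the regular tokens from $w$. Apply the rounding theorem to the remainder, with fresh randomness, to obtain *extra tokens*.
- Step 6 Let $U_k$ be the set of protected flows with no regular token in the last eight blocks.

---

The target in step 2 lies in $(0,1)^S$, because $U$ contains only protected flows. It satisfies $Mq=M\nu-Z/8$. Thus $Mw=M\nu$ is integral in every block, and step 5 is well defined.

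For each block, let $j$ be the change made to the phase vector by step 1 immediately before that block. It is zero except in the first block of a round.

***Lemma** 4:* The phase algorithm has the following properties.

1) The vector of token counts in each block has port loads $M\nu$ and mean $\nu$. Its coordinates are at most 2.
2) Given the set of regular tokens of a block, their nominal times are independent and uniform in the block.
3) $E|U_k|\lesssim n$ in every round, and $E\|\tau-\nu\|^2+E\|j\|^2\lesssim n$ in every block.
4) A protected flow $e$ has no token in rounds $i,\dots,k$ with probability at most $\Pr(e\in U_i)(7/8)^{k-i}$.

*Proof:* After step 1, the phase vector is uniform given $Z$, and the target is a function of $Z$. Lemma 1 therefore applies conditionally on $Z$. By lemma 1(3) and induction, the phase vector is uniform at the beginning and end of every block.

Lemma 1(1) gives $E[w]=\nu$ in both kinds of block. Since $w_e\le9/8$, part 1 follows. Part 2 follows from lemma 1(2).

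For part 3, consider an intact flow in $U_k$ that belongs to none of the forests $T$ of the last eight blocks. Its phase never passes through zero in these blocks, so its eight values of $\tau_e$ sum to at most 1. Since $8\nu_e>2$, the eight values of $(\tau_e-\nu_e)^2$ sum to at least $1/8$. Lemmas 3 and 1(4) now give

$$E|U_k|\le7n+8n+8\cdot8\cdot2n=143n .$$

The vector $Z$ has $n$ nonnegative integer coordinates with sum $2|U|$. Comparison with the probability distribution $\prod_v2^{-(z_v+1)}$ yields

$$\mathrm{Ent}(Z)\le(n+2E|U|)\ln2\lesssim n .$$

Hence $E\|j\|^2\lesssim n$ by (3). In the first block we also have $E\|q-\nu\|^2\le E|U|/64$. Together with lemma 1(4), this proves part 3.

For part 4, condition on the entire phase process, which does not depend on step 5. The roundings are then independent. If $e\in U_{s-1}$, the rounding in the first block of round $s$ gives $e$ a token with probability at least $1/8$. The absence of tokens in rounds $i,\dots,k$ requires $e\in U_i\cap\dots\cap U_k$, and the failure of $k-i$ such roundings. □

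## V. Proof of the Coding Theorem

If $W=0$, all rates equal 1 and theorem 1 is trivial. Assume that $W>0$.

Let $n_\ell$ and $\nu^{(\ell)}$ be the number of ports and the vector of lemma 3 for class $\ell$. For a fixed port, the sum of $1/\ell$ over the classes that meet it is at most twice its largest term. If $e$ is a flow at that port in the corresponding class, this term is less than $4c_e\le8c_e(1-c_e)$. Therefore

$$\sum_\ell\frac{n_\ell}{\ell}\le16W. \tag{8}$$

### A. Merging the Classes

The capacity not supplied by the classes is assigned to a common *pool*. Its rates are $p_e=c_e-\nu_e^{(\ell)}/\ell$ for a flow of class $\ell$, and $p_e=c_e$ for a flow with $c_e>1/2$.

Let $\ell^*\ge2/\min_ec_e$ be a power of 2. It exceeds the block length of every nonempty class. Let the horizon $L$ be a multiple of $9\ell^*$. On $[0,L)$, run the phase algorithm separately for each class. Apply the bisection algorithm separately to the regular tokens of each block of each class. Lemma 4 shows that lemma 2 applies to these tokens.

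We now work down the dyadic intervals. For an interval $I$ of length $h$, let $Q_I$ count the regular tokens that the bisections assign to $I$. We construct a vector $R_I$ of pool tokens such that

$$M(Q_I+R_I)+\sum_{\ell<h}\frac h\ell M\nu^{(\ell)}=h\mathbf 1,\qquad (R_I)_e\ge\lfloor hp_e\rfloor. \tag{9}$$

For $h=\ell^*$ we have $Q_I=0$, and $\ell^*p$ has integer port loads. Obtain $R_I$ from $\ell^*p$ by the rounding theorem.

Suppose that (9) holds with $h\ge2$. First transfer the tokens released in $I$ to the pool. The remaining regular tokens split into halves with equal port loads, so their total port loads are even. The numbers $h$ and $h/\ell$ in (9) are also even. The pool therefore has even port loads, and we halve it by the rounding theorem.

Next, in each half of $I$, add the tokens generated there by class $h/2$, if this class is nonempty. Its regular tokens go to $Q$ and its extra tokens go to the pool. Their combined port loads are $M\nu^{(h/2)}$, so (9) holds in both halves.

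At $h=1$, equation (9) says that each slot holds a perfect matching. No token leaves the interval in which it was generated or released. By lemma 4(1), the expected number of tokens of $e$ in $[0,L)$ is exactly $c_eL$.

If $p_e\ge c_e/2$, apply (9) with the least power of 2 satisfying $hp_e\ge1$. This gives

$$p_e\ge c_e/2\quad\Longrightarrow\quad\text{every gap of $e$ is less than }8/c_e. \tag{10}$$

### B. Estimation of Inter-token Times

Define the *cost* of a gap $X$ of flow $e$ to be $(c_eX-1)^2$.

***Lemma** 5:* The expected total cost of the gaps inside $[0,L)$ is $\lesssim WL$.

*Proof:* Fix a class $\ell$, and write $n=n_\ell$. We show that its expected cost is $\lesssim nL/\ell$. Call a gap *short* if its ends lie in the same round or in adjacent rounds, and *long* otherwise. A short gap satisfies $c_eX\le9$.

*1) Long gaps of protected flows.* A long gap covers $m\ge1$ complete rounds without a token, and its cost is $\lesssim m^2$. It contains $m(m+1)/2$ intervals of such rounds. By lemma 4(3) and 4(4), the expected cost of all these gaps is

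$$\lesssim\sum_e\sum_{i\le k}\Pr(e\in U_i)(7/8)^{k-i}\le8\sum_iE|U_i|\lesssim nL/\ell .$$

*2) Short gaps of intact flows.* An intact flow has $p_e=0$, so all its tokens come from the phase algorithm. Call a block *exceptional* for $e$ if $e\in T$ in that block, or if it is the first block of a round $k$ and $e\in U_{k-1}$. Extra tokens of $e$ occur only in exceptional blocks.

Define the error of $e$ in block $b$ by

$$\eta_{e,b}=|\tau_{e,b}-\mu_e|+|j_{e,b}|+\frac{\Delta_{e,b}}{\ell}+\mathbf 1\{b\text{ is exceptional for }e\}.$$

Here $\Delta_{e,b}$ is the displacement of the regular token of $e$, or zero if there is none. Lemmas 2 and 4(3), together with $|T|<n$, give

$$E\sum_{e\text{ intact}}\eta_{e,b}^2\lesssim n. \tag{11}$$

We claim that a short gap from block $b$ to block $b'$ satisfies

$$|c_eX-1|\le8\sum_{i=b}^{b'}\eta_{e,i}. \tag{12}$$

This is immediate if one of these blocks is exceptional. Otherwise $b<b'$, and both ends are regular tokens. Write their nominal times as $t=\ell(b+u)$ and $t'=\ell(b'+u')$, and omit the index $e$.

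After block $b$, the phase is $1-\tau_b(1-u)$. Just before the rotation in block $b'$, it is $\tau_{b'}u'$. Following (6) through the intervening blocks, we obtain

$$1=\tau_b(1-u)+\sum_{b<i<b'}\tau_i+\tau_{b'}u'-\sum_{b<i\le b'}j_i .$$

On the other hand,

$$c(t'-t)=\mu(1-u)+\sum_{b<i<b'}\mu+\mu u' .$$

Subtract these identities, and use $|X-(t'-t)|\le\Delta_b+\Delta_{b'}$ and $c\le1/\ell$. This proves (12).

The sum in (12) has at most 18 terms. Each block occurs in at most three such sums for a given flow, since it contains at most two tokens of that flow. By the Cauchy-Schwarz inequality and (11), the expected cost of these gaps is $\lesssim nL/\ell$.

*3) Remaining gaps of the class.* At most $7n$ flows are not intact. An unprotected flow has $p_e\ge c_e/2$, so (10) applies to it. Thus every gap not yet counted belongs to a flow that is not intact, and has $c_eX\le9$. Its cost is at most $9c_eX+1$. The expected total for one flow is at most $10c_eL\le5L/\ell$.

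This proves the bound for a class. By (8), the classes together contribute $\lesssim WL$.

*4) Flows with $c_e>1/2$.* By (10), we have $1\le X\le16$. Hence

$$(c_eX-1)^2=\big(c_e(X-1)-(1-c_e)\big)^2\le15(X-1)+(1-c_e).$$

The sum of $X-1$ is at most the number of slots without a token of $e$, whose mean is $(1-c_e)L$. The expected cost of $e$ is therefore at most $16(1-c_e)L\le32c_e(1-c_e)L$. Each port meets at most one such flow, so these flows contribute at most $32WL$. □

### C. A Frame with Exact Capacities

So far the rates are correct only in expectation. We now obtain a single frame in which they are exact.

*Proof of theorem 1:* By König's edge coloring theorem, the allocation has some schedule, say of frame size $F_0$. Place this fixed frame in front of the random sequence constructed above. We obtain a random word $\omega$ of $F_0+L$ perfect matchings, whose vector of token counts $t(\omega)$ has mean $(F_0+L)c$.

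Let $K(\omega)$ be the total cost of the cyclic gaps of $\omega$. Within the random part, the time before the first token of a flow and the time after its last token have second moments bounded independently of $L$. This follows from lemma 4(4) for protected flows, and from (9) for the others. Hence lemma 5 gives

$$E[K(\omega)]\le A_0WL+B,$$

where $A_0$ is absolute and $B$ does not depend on $L$.

Consider all probability vectors $\pi$ on the finite set of possible words that satisfy

$$\sum_\omega\pi_\omega t(\omega)=(F_0+L)c .$$

They form a nonempty rational polytope. The linear function $\sum_\omega\pi_\omega K(\omega)$ attains its minimum at a rational vertex $\pi$, and this minimum is at most $A_0WL+B$.

Concatenate copies of the words in the exact proportions $\pi_\omega$. The resulting frame delivers every rate exactly. All words begin with the same fixed frame, which contains every flow. The cost of the concatenation is therefore the sum of the cyclic costs of its words. Since $J$ is the cost per slot,

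$$J\le\frac{A_0WL+B}{F_0+L}\le(A_0+1)W$$

for sufficiently large $L$. Together with (1), this proves (2). □

### D. Path Switching in Clos Networks

A Clos network with $k$ input modules, $k$ output modules and $m$ central modules serves $m$ permutations of the modules in each slot. As in [1], two tokens of a flow in the same slot have gap zero. Definition 2 and identity (1) then apply unchanged.

***Corollary** 1:* Suppose that the flows of such a network have rational rates at most $\delta\le1$, which sum to $m$ at every input module and every output module. Then some schedule has $D-H\lesssim km\delta$.

*Proof:* At each module, lay out the flows as consecutive subintervals of $[0,m]$, and cut at the integers to form $m$ ports. Each flow is cut at most once at each of its two modules. It therefore splits into at most three pieces, each with a definite input port and output port. At most $2km$ flows are cut.

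Theorem 1 gives a schedule of the resulting crossbar with total jitter $J'\le2Akm\delta$. Each of its slots is an $m$-regular bipartite multigraph on the modules. By König's theorem, its edges can be assigned to the $m$ central modules.

Suppose that a flow of rate $c$ is cut. Let its largest piece have rate $c'\ge c/3$ and jitter $\rho'$. The tokens of the other pieces only subdivide the gaps of this piece, so $c\rho\le9c'(1+\rho')$. Hence $J\le9J'+18km\delta$. □

## VI. The Converse

At full load, the port constraints can force one token stream to be the union of two others. The three streams cannot then all be evenly spaced, however small their rates are.

***Lemma** 6:* Let flows $e_1,e_2,e_3$ have rates $\varepsilon,2\varepsilon,3\varepsilon$. Suppose that in every slot the number of tokens of $e_3$ equals the number of tokens of $e_1$ and $e_2$ together. Then the redundancies of $e_2$ and $e_3$ sum to at least $\varepsilon/46$.

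*Proof:* The flow $e_3$ has $3\varepsilon F$ cyclic gaps. At most $2\varepsilon F$ of them have an end in a slot of $e_1$. The remaining gaps, at least $\varepsilon F$ in number, are also gaps of $e_2$.

For every real $s$ we have $(3s-1)^2+(2s-1)^2\ge1/13$. Applying this with $s=\varepsilon X$ to the common gaps gives

$$3\varepsilon\rho_{e_3}+2\varepsilon\rho_{e_2}\ge\varepsilon/13 .$$

Thus one of $\rho_{e_2}$ and $\rho_{e_3}$ is at least $1/65$. By (1), the redundancy of that flow is at least $\varepsilon\log(66/65)>\varepsilon/46$. □

*Proof of theorem 2:* Put $\varepsilon=\delta/3$, and consider the doubly stochastic matrix

$$\begin{bmatrix}1-3\varepsilon&3\varepsilon&0\\ \varepsilon&1-3\varepsilon&2\varepsilon\\ 2\varepsilon&0&1-2\varepsilon\end{bmatrix}.$$

Input 2 and output 2 are busy in every slot. Hence $(1,2)$ is served exactly when one of $(2,1)$ and $(2,3)$ is served, and lemma 6 applies.

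Take the direct sum of $\lfloor N/3\rfloor\ge N/5$ copies of this matrix and an identity matrix on the remaining ports. Every entry satisfies $c(1-c)\le\delta$. Every schedule has

$$D-H\ge\frac N5\cdot\frac{\delta}{138}=\frac{N\delta}{690}.$$

For part 2, split each diagonal entry into parallel flows of rate at most $\delta$. The hypothesis of lemma 6 is unaffected. □

*Proof of theorem 3:* Choose an even integer $k\ge1/\delta$, and put $\varepsilon=1/(3k)$. Take $3k$ groups of ports, each with $k+1$ inputs and $k+1$ outputs. Add three special inputs and three special outputs, and introduce the following flows.

1) The first output of each group receives one flow of rate $3\varepsilon$ from a special input. Each special input serves $k$ groups.
2) The first input of each group sends a flow of rate $\varepsilon$ to the first special output.
3) The same input sends a flow of rate $2\varepsilon$ to one of the other two special outputs. Each of these outputs serves $3k/2$ groups.

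All special ports now have load 1. Put $r_1=1-1/k$ and $r_2=\dots=r_{k+1}=1$. Inside each group, join input $i$ to output $j$ at rate $r_ir_j/(k+1-1/k)$. The resulting matrix is doubly stochastic, and all its entries are at most $1/k$.

A group has equally many inputs and outputs. In each slot, the number of tokens entering it therefore equals the number leaving it. Lemma 6 applies to each group, so the flows of types 1 and 3 have total redundancy at least $3k\varepsilon/46=1/46$. Each of these flows meets one of five special ports. One of these ports has redundancy at least $1/230$. □

## VII. Conclusion

The entropy of a capacity allocation is an achievable limit of smoothness in the asymptotic sense of source coding. For $N\ge3$, rational $\delta\le1/2$ and rational rates with $c(1-c)\le\delta$, the least achievable redundancy has worst-case order exactly $N\delta$. No speedup or idle capacity is needed. The corresponding statement for each separate port is false.

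Two questions remain. First, the examples of theorem 2 use either parallel flows or entries close to 1. For matrices with one flow per pair of ports and all entries at most $\delta$, theorem 1 gives $O(N\delta)$, but we have not shown that this order is optimal. Second, the coupling (3) and the final choice of the frame are existential. It would be useful to attain the same bound by an efficient algorithm with a frame of moderate size.
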